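# Stacking Drawings of Proportional Symbol Maps: Inapproximability and Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proportional symbol map shows data as opaque disks with prescribed centers and radii. The max-total problem asks for the stacking order of the $n$ disks that leaves the greatest total length of border visible. Its complexity has been open since 2006. We prove that it is NP-hard to approximate within any constant factor. Under the exponential time hypothesis, no polynomial-time algorithm achieves the factor $n^{c/\log\log n}$, for some $c>0$. Both results hold even if the disks share a point and their radii differ by a factor of at most $1+1/n$. When the radii are exactly equal, we show that clique inequalities and nonnegativity completely describe the projection of the stacking polytope onto the arcs that meet upper semicircles. For such disks we obtain a polynomial-size relaxation with integrality gap at most 2 and a polynomial-time 2-approximation. For unequal radii, the clique inequalities can leave a gap that is polynomial in $n$.

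*Keywords:* symbol maps; computational geometry; hardness of approximation; polyhedral combinatorics

## 1. Introduction

Cartographers often display a quantity measured at several sites, such as the population of cities, by drawing at each site a disk whose size encodes the value. Nearby disks overlap, and a reader estimates the size of a partly hidden disk from what remains of its border. Since positions and sizes are dictated by the data, the designer controls only the order in which the disks are laid down. The result is a *stacking drawing*. The *max-total* problem seeks the one with the longest visible border.

Cabello et al. (2006, 2010) introduced this problem. They gave a polynomial-time algorithm for maximizing the least visible border of any disk in a stacking drawing. They also proved NP-hardness for *physically realizable* drawings, in which disks may interleave cyclically. They left open the complexity of the max-total problem for stacking drawings.

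Kunigami et al. (2014) attacked it with integer linear programming (ILP) and found several families of facets, among them clique inequalities. Cano et al. (2015) obtained faster, arc-based formulations, and also report the complexity as open. Nivasch et al. (2014) bounded the optimum for unit disks in the worst case. We know of no earlier hardness proof or constant-factor guarantee for the problem.

This paper makes three contributions.

(i) We settle the complexity question. The problem is NP-hard, and it has no constant-factor approximation unless P = NP (Theorem 1).

(ii) For congruent disks, we go from the individual facets of Kunigami et al. (2014) to a complete description of a projection of their polytope (Theorem 2). This yields a compact relaxation with gap at most 2 and a 2-approximation (Theorem 4).

(iii) We show, with no complexity assumption, that clique inequalities give no constant gap for arbitrary radii (Theorem 3).

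Section 2 fixes the terminology and recalls the ILP model. Section 3 treats inapproximability, §4 gives the polyhedral results, and §5 derives the compact relaxation and the algorithm. Open questions appear in §6. All proofs are in the supplement that follows the references.

## 2. Problem Description and Terminology

Let $S$ be a set of $n$ distinct disks with rational centers and radii. Deleting the points that lie on two or more borders splits the borders into a set $R$ of *arcs*. An arc $r$ has length $l_r$, lies on the border of a disk $d_r$, and lies in the interior of the disks of a set $S_r^I$. It is visible when $d_r$ is above every disk of $S_r^I$. We write $\mathrm{OPT}$ for the largest total length of visible arcs. Our arguments apply equally to the canonical arcs of Kunigami et al. (2014).

The better of their two models, $M_2$, has binary variables $x_r$ (arc $r$ is visible) and $w_{ij}$ (disk $i$ is above disk $j$). It maximizes $\sum_r l_rx_r$ subject to

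$$w_{ij}+w_{ji}\le 1,\qquad \forall\, i\ne j, \tag{1}$$

$$x_r\le w_{d_rj},\qquad \forall\, r\in R,\ j\in S_r^I, \tag{2}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1,\qquad \forall\text{ distinct } i,j,k. \tag{3}$$

Let $P_2$ be the convex hull of its solutions.

Define a digraph $H_R$ on $R$ by $r\to s$ if $d_s\in S_r^I$. Let $G_R$ be the graph in which $r$ and $s$ are adjacent when $r\to s\to r$. Every clique $K$ of $G_R$ gives a valid inequality

$$\sum_{r\in K}x_r\le 1. \tag{4}$$

Kunigami et al. (2014, Proposition 18) show that (4) defines a facet when $K$ is maximal and $|K|\ge3$. We denote by $\mathrm{LP}_{\rm cl}$ the value of the linear relaxation of $M_2$ with all inequalities (4) added.

A vertex set of a digraph is *acyclic* if it induces no directed cycle. We claim no novelty for the next observation; see Cano et al. (2015) for formulations in terms of arcs.

**Proposition 1.** *For $Z\subseteq R$, the following are equivalent: $Z$ is acyclic in $H_R$; some stacking drawing shows all arcs of $Z$; the incidence vector of $Z$ is the $x$-part of a solution of $M_2$.*

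## 3. Inapproximability Results

The obstacle to a reduction is that every piece of every border counts in the objective. We first encode a hard problem in a setting where each object counts only inside one short window. We then replace each object by a cluster of disks that can earn very little outside that window.

### 3.1. From Polynomials to Disks

A *word* of length $L$ is a sequence $g=(g_1,\dots,g_L)$ of polynomials in $t$, its *letters*, each of degree at most 2 with integer coefficients. Let $g\neq h$ be words of the same length, and let $l$ be the first index at which $g_l$ and $h_l$ are different polynomials. We say that $h$ *beats* $g$ at $t$ if $h_l(t)>g_l(t)$.

Given a top-to-bottom order of a set of words, $g$ is *exposed* at $t$ if it beats every word above it at $t$. Let $E_g\subseteq\mathbb R$ be the set where $g$ is exposed. The *score* of the order is $\sum_g\mu(E_g)$, where $d\mu=2\,dt/(1+t^2)$ is angular measure under $\theta=2\arctan t$.

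The following linearization is in the spirit of the contraction of unit disks used by Nivasch et al. (2014).

**Proposition 2.** *Take $n\ge2$ distinct words of length $L$ with coefficients at most $Q$ in absolute value. In time polynomial in $n$, $L$, and $\log Q$, one can compute distinct disks $d(g)$, one per word, such that:*

*(a) The origin is interior to every disk, and every radius is within $1/(4\pi n)$ of 1. After a common scaling, all center coordinates and radii are integers of magnitude $(nQ)^{O(L)}$.*

*(b) Let $z_g(t)$ be the border point of $d(g)$ whose outer normal has angle $2\arctan t$. There is a set $Y\subset\mathbb R$ with $\mu(Y)\le 1/(4n)$ such that, for $t\notin Y$ and $h\ne g$, the point $z_g(t)$ is interior to $d(h)$ if $h$ beats $g$ at $t$. Otherwise, $g$ beats $h$ at $t$ and the point is outside $d(h)$.*

*(c) For every order, the visible length and the score differ by at most 1.*

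### 3.2. Marked Families

A *marked family* of *resolution* $N$ is a finite set $F$ of distinct words of equal length, each word $v$ having a *window* $W_v=[j_v/N,(j_v+1)/N]\subseteq[0,1]$ with $j_v$ an integer. For each $v'\neq v$, we require that either $v'$ beats $v$ throughout $W_v$, or $v$ beats $v'$ throughout $W_v$. In the first case we write $v\to v'$.

Let $\alpha(F)$ be the largest size of an acyclic set in this digraph. For a graph $G$, $\alpha(G)$ is the stability number.

**Proposition 3.** *From a graph $G=(V,E)$ one can compute in polynomial time a marked family $F$ of one-letter words with $\alpha(F)=\alpha(G)+2|E|$. Its size, resolution, and coefficients are polynomially bounded in $|V|$.*

Lexicographic products are a classical way to amplify gaps (Garey and Johnson 1979). Marked families can realize them.

**Proposition 4.** *Let $F$ be a marked family of one-letter words, with resolution $N$ and coefficients bounded by $Q$. For each $k\ge1$ there is an explicit marked family $F^k$ of $|F|^k$ words of length $k$, with resolution $N^k$, coefficients $O(QN^{2k})$, and $\alpha(F^k)=\alpha(F)^k$. If $F$ has no 2-cycle, neither has $F^k$.*

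### 3.3. Clusters

Given integers $\sigma\ge1$ and $D\ge2$, put

$$A=\sigma D^2,\qquad X=A^2,\qquad J=XD,\qquad B=AJ.$$

The *cluster* $\mathcal C$ consists of all two-letter words in a variable $y$ whose letters have the form $aX+by$, with integers $1\le a\le A$ and $1\le b\le B$. It has $m=(AB)^2$ words. Set

$$\Lambda=mX/B=m/(AD)\ge2.$$

The letters are a projective copy of the familiar grid of lines with many incidences (Elekes 2002).

**Proposition 5.** *(a) On the interval $(0,X/B)\subset[-1/D,1/D]$, the relation "beats" is one fixed linear order on $\mathcal C$.*

*(b) Every order of $\mathcal C$ satisfies*

$$\sum_g\mu(E_g)\le40\Lambda\qquad\text{and}\qquad\sum_g\mu\big(E_g\setminus[-1/D,1/D]\big)\le 20\Lambda/\sigma .$$

**Proposition 6.** *Let $F$ be a marked family of $\sigma$ words of length $L$, with resolution $N$ and coefficients bounded by $Q$. Put $D=2N$. In time polynomial in $\sigma$, $N$, $L$, and $\log Q$, one can compute a set $S(F)$ of $n=\sigma^9D^{18}$ disks with*

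$$\tfrac12\Lambda\,\alpha(F)\le \mathrm{OPT}\le181\,\Lambda\,\alpha(F).$$

### 3.4. Hardness of the Max-Total Problem

The exponential time hypothesis (Impagliazzo and Paturi 2001) implies that 3SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 1.** *Consider the max-total problem for stacking drawings of $n$ disks that have a common interior point and whose radii differ by a factor of at most $1+1/n$.*

*(a) For every constant $\kappa\ge1$, it is NP-hard to approximate within a factor $\kappa$. This holds even for integer data bounded by a polynomial in $n$ that depends on $\kappa$. In particular, the problem is strongly NP-hard.*

*(b) Under the exponential time hypothesis, there is a $c>0$ such that no polynomial-time algorithm approximates it within $n^{c/\log\log n}$.*

In a physically realizable drawing, the disks over each face are linearly ordered, and the orders of different faces agree. If some face lies in all the disks, such a drawing is a stacking drawing. Theorem 1 therefore also applies to physically realizable drawings, and strengthens the NP-hardness that Cabello et al. (2006, 2010) proved for their max-total problem.

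## 4. Polyhedral Results

### 4.1. Congruent Disks

Assume that all radii equal 1. Let $R^+$ be the set of arcs that meet the open upper semicircle of their own disk, and define $R^-$ likewise with lower semicircles. For $r,s\in R^+$, write $r\prec s$ if they are adjacent in $G_R$ and the center of $d_r$ has smaller abscissa than the center of $d_s$.

**Proposition 7.** *For congruent disks, $\prec$ is a strict partial order whose comparability graph is $G_R[R^+]$.*

**Proposition 8.** *For congruent disks, every stable set of $G_R[R^+]$ is acyclic in $H_R$.*

These two facts identify a projection of $P_2$ with a chain polytope in the sense of Stanley (1986). Consider the system

$$x_r\ge0,\quad u_r\ge0,\quad u_r+x_r\le1,\qquad\forall\, r\in R^+, \tag{5}$$

$$u_r+x_r\le u_s,\qquad\forall\, r\prec s. \tag{6}$$

**Theorem 2.** *For congruent disks, the following three subsets of $\mathbb R^{R^+}$ coincide:*

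*(a) the projection of $P_2$ onto the variables $x_r$, $r\in R^+$;*

*(b) the set of $x\ge0$ that satisfy (4) for all cliques $K\subseteq R^+$;*

*(c) the projection of (5)–(6) onto $x$.*

By symmetry, the same holds for $R^-$.

### 4.2. Arbitrary Radii

**Theorem 3.** *There are a constant $c>0$ and arbitrarily large sets of $n$ disks, with radii differing by a factor of at most $1+1/n$, for which $\mathrm{LP}_{\rm cl}\ge n^c\,\mathrm{OPT}$.*

## 5. Strengthening the ILP Formulation

For congruent disks, let $M_3$ consist of $M_2$, the system (5)–(6), and the analogous system for $R^-$ with its own continuous variables $u$. By Theorem 2, $M_3$ is a valid formulation, and it has polynomial size. Let $\mathrm{LP}_2$ and $\mathrm{LP}_3$ be the values of the linear relaxations of $M_2$ and $M_3$.

**Theorem 4.** *For congruent disks:*

*(a) $\mathrm{OPT}\le\mathrm{LP}_{\rm cl}\le\mathrm{LP}_3\le2\,\mathrm{OPT}$ on every instance, whereas $\mathrm{LP}_2=\Omega(n^{1/3})\,\mathrm{OPT}$ on some instances.*

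*(b) A stacking drawing with visible length at least $\mathrm{OPT}/2$ can be found in polynomial time.*

## 6. Conclusions

The max-total problem for stacking drawings is hard even to approximate, and the hardness depends on arbitrarily small differences between radii. With equal radii, clique inequalities suffice to come within a factor 2 of the optimum.

We have not determined whether the problem is NP-hard for congruent disks, or whether it has an approximation scheme in that case. Our hard instances overlap heavily, so they say nothing about maps in which each point is covered by few disks. We have not tested $M_3$ computationally.

# Supplement

## A.1. Preliminaries

**Proof of Proposition 1.** If $r$ is visible and $r\to s$, then $d_r$ is above $d_s$. Hence a visible set is acyclic.

Conversely, let $Z$ be acyclic. For each $r\in Z$, draw an edge from the disk $d_r$ to every disk of $S_r^I$. A directed cycle of disks would leave each of its disks by way of an arc of $Z$, and these arcs would form a cycle in $H_R$. So the disks have a topological order, and stacking them in this order from the top shows $Z$.

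Finally, the binary solutions of (1) and (3) are the strict partial orders, and each extends to a linear order. Together with (2), this gives the equivalence with the third condition. □

## A.2. Inapproximability Results

**Proof of Proposition 2.** For $p=p_0+p_1t+p_2t^2$, put

$$\rho(p)=\tfrac12(p_0+p_2),\qquad c(p)=\tfrac12(p_0-p_2,\ p_1).$$

With $e=(\cos\theta,\sin\theta)$ and $t=\tan(\theta/2)$, we have

$$\hat p(\theta):=\rho(p)+\langle c(p),e\rangle=\frac{p(t)}{1+t^2}.$$

Let $\varepsilon=1/(Cn^6Q^2)$, where $C$ is a sufficiently large absolute integer constant. Give $d(g)$ the center $c_g=\sum_l\varepsilon^lc(g_l)$ and the radius $1+\rho_g$, where $\rho_g=\sum_l\varepsilon^l\rho(g_l)$. Both $|c_g|$ and $|\rho_g|$ are $O(\varepsilon Q)$, and scaling by $2\varepsilon^{-L}$ makes the data integral. This proves (a).

For $h\ne g$, write $c'=c_h-c_g$ and $\rho'=\rho_h-\rho_g$. Expanding the squared distance from $z_g(t)=c_g+(1+\rho_g)e$ to $c_h$ shows that this point is interior to $d(h)$ exactly when

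$$\rho'+\langle c',e\rangle>\frac{|c'|^2-\rho'^2}{2(1+\rho_g)}. \tag{7}$$

It is outside $d(h)$ exactly when the opposite strict inequality holds.

Let $l$ be the first index at which the words differ, and let $p=h_l-g_l$. The left side of (7) is $\varepsilon^l(\hat p(\theta)+O(\varepsilon Q))$, and the right side is $O(\varepsilon^{2l}Q^2)$. Hence the sign of $p(t)$ decides the position of the point whenever $|\hat p(\theta)|>\eta$, for a suitable $\eta=O(\varepsilon Q^2)$. Let $Y$ be the set of $t$ at which $|\hat p|\le\eta$ for some pair of words.

If $c(p)=0$, then $\hat p$ is a nonzero integer constant, and the pair contributes nothing to $Y$. Otherwise $|c(p)|\ge1/2$, and $|\hat p|\le\eta$ confines $\cos(\theta-\theta_0)$, for some fixed $\theta_0$, to an interval of length at most $4\eta$. Such angles have measure $O(\sqrt\eta)$. Therefore $\mu(Y)=O(n^2Q\sqrt\varepsilon)\le1/(4n)$. This proves (b), which also shows that the disks are distinct.

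Outside $Y$, visibility and exposure agree. The difference in (c) is thus at most $2n\mu(Y)+2\pi n\max_g|\rho_g|\le1$. □

**Proof of Proposition 3.** We first explain how windows are obtained. Suppose that integer polynomials $q_v(\tau)$ of degree at most 2 have integer *marks* $\tau_v\in[0,T)$, and that $q_{v'}(\tau_v)\ne q_v(\tau_v)$ whenever $v'\ne v$. Substitute $\tau=Tt$. Let $N$ be a multiple of $T$ that exceeds the absolute value of the $t$-derivative of every difference $q_v-q_{v'}$ on $[0,1]$. The windows $W_v=[\tau_v/T,\ \tau_v/T+1/N]$ then give a marked family, in which $v\to v'$ if and only if $q_{v'}(\tau_v)>q_v(\tau_v)$.

Number the vertices $1,\dots,|V|$ and the edges $1,\dots,|E|$. Put $T=8|E|+4$ and $\Gamma=2T(|V|+1)$. For each edge $e$, give one of its ends the sign $\xi=-1$ and the other the sign $\xi=+1$. We create the following items.

| Item | Polynomial | Mark |
|---|---|---|
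| a *center* for each vertex $v$ | $2Tv+2\tau$ | $0$ |
| a *link* for each end $v$ of each edge $e$ | $2Tv+8e+2\xi$ | $8e+2\xi$ |
| a *bump* for each end $v$ of each edge $e$ | $\Gamma\,(4-(\tau-8e-\xi)^2)$ | $8e-\xi$ |

Call the center and the links of $v$ the *row* of $v$. At every mark, their values lie in $[2Tv,2T(v+1))$, and so strictly between $0$ and $\Gamma$.

A bump has the value $0$ at its own mark. It has the value $3\Gamma$ at the mark of *its* link, the one with the same $e$ and $v$. It has the value $4\Gamma$ at the mark of its *partner*, the other bump of $e$. It is negative at all other marks.

Consequently there are no ties, and the digraph is as follows.

- A bump points to its partner and to every item of every row.
- A link points to its bump.
- A row item points to all items in rows of larger index.
- Within a row, the center and each link point to each other, and each link points to the links with larger marks.

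The 2-cycles form the graph $G'$ obtained from $G$ by replacing each edge with a path

center – link – bump – bump – link – center.

Now list the bumps first, followed by the rows in increasing order, with each row sorted by mark. Every edge that goes backward in this list belongs to a 2-cycle. Hence the acyclic sets are exactly the stable sets of $G'$.

Subdividing an edge twice raises the stability number by exactly one (Poljak 1974), and each edge of $G$ has been subdivided four times. Thus $\alpha(F)=\alpha(G)+2|E|$. □

**Proof of Proposition 4.** Let $q_v$ be the letter of $v\in F$. The map $\psi_v(t)=Nt-j_v$ sends $W_v$ onto $[0,1]$. To a tuple $(v_1,\dots,v_k)$, assign the word whose $l$th letter is

$$q_{v_l}\circ\psi_{v_{l-1}}\circ\dots\circ\psi_{v_1}.$$

Its window is the preimage of $[0,1]$ under $\psi_{v_k}\circ\dots\circ\psi_{v_1}$. The bounds on the resolution and the coefficients are immediate.

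If two tuples first differ in position $l$, so do their words. Moreover, $\psi_{v_{l-1}}\circ\dots\circ\psi_{v_1}$ maps the window of the first tuple into $W_{v_l}$. Hence $F^k$ is a marked family, and the first tuple points to the second exactly when $v_l\to v'_l$. This gives the claim about 2-cycles.

If $U\subseteq F$ is acyclic, then so is $U^k$, as a lexicographic topological order shows. Conversely, the first coordinates of an acyclic set of tuples form an acyclic set in $F$. The tuples with a given first coordinate form an acyclic set in a copy of $F^{k-1}$. By induction, $\alpha(F^k)=\alpha(F)^k$. □

**Proof of Proposition 5.** For $0<y<X/B$, the values $aX+by$ are ordered lexicographically by $(a,b)$. Since $X/B=1/(AD)$, part (a) follows.

For (b), fix an order. Each $E_g$ is an interval, because all letters are affine. We first bound the contribution of $y>0$. The points $y_j=X/j$, $1\le j\le B$, divide this half-line into the cells

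$$I_0=(y_1,\infty),\qquad I_j=(y_{j+1},y_j)\ \ (1\le j<B),\qquad I_B=(0,X/B).$$

We have $\mu(I_B)\le2X/B$, and for $0\le j<B$,

$$\mu(I_j)=2\arctan\frac{j+1}X-2\arctan\frac jX\le\frac{2X}{X^2+j^2}.$$

Let $n_j$ be the number of words exposed at $y_j$. Of any two such words, the lower beats the upper at $y_j$, so their pairs of letter values at $y_j$ are different. A letter has the value $(X/j)(aj+b)$ there, and $aj+b$ takes at most $Aj+B$ values. Therefore

$$n_j\le(Aj+B)^2\le\begin{cases}4B^2,& j<J,\\ 4A^2j^2,& j\ge J.\end{cases}$$

For each word $g$, consider the cells among $I_0,\dots,I_{B-1}$ that $E_g$ meets. The one of least index has measure at most $2/X$. For each other such cell $I_j$, we have $y_j\in E_g$, because $E_g$ is an interval.

Since $y_J=1/D$, the contribution of $y>1/D$ is at most

$$\frac{2m}X+J\cdot4B^2\cdot\frac2X=\frac{(2+8D)m}{A^2}\le\frac{10\Lambda D^2}{A}=\frac{10\Lambda}\sigma .$$

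The term $2m/X$ already accounts for the cell of least index of every word. The cells with $J\le j<B$ therefore add at most

$$\sum_{J\le j<B}4A^2j^2\cdot\frac{2X}{j^2}\le8A^2XB=8\Lambda,$$

and $I_B$ adds at most $2mX/B=2\Lambda$. The half-line thus contributes at most $20\Lambda$.

The half-line $y<0$ is treated in the same way, using the points $-y_j$ and the values $aj-b$. Adding the two contributions proves (b). □

**Proof of Proposition 6.** Let $t_v$ be the midpoint of $W_v$. Then $W_v=[t_v-1/D,\ t_v+1/D]$, and $Dt_v$ is an integer.

Replace each $v\in F$ by its *cluster*: the $m$ words obtained by appending to $v$ a word of $\mathcal C$, with $y=t-t_v$ and with both new letters multiplied by $D$. Words in different clusters compare as their prefixes do. Words in the same cluster compare as in $\mathcal C$. There are $\sigma m=\sigma^9D^{18}$ words in all, and $S(F)$ is obtained from them by Proposition 2.

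*Lower bound.* Take a largest acyclic set $U\subseteq F$. Put its clusters on top, with the cluster of $v$ above that of $v'$ whenever $v\to v'$. Arrange each cluster by Proposition 5(a), so that on $(t_v,t_v+X/B)$ each of its words beats those above it in the cluster.

If the cluster of $v'$ is above that of $v\in U$, then $v\not\to v'$, so $v$ beats $v'$ throughout $W_v$. Hence all $m$ words of the cluster of $v$ are exposed on $(t_v,t_v+X/B)$. The density of $\mu$ is at least 1 on $[0,1]$, so the score is at least $\Lambda\alpha(F)$.

*Upper bound.* Take any order. Let $U$ be the set of those $v$ for which some word of the cluster of $v$ is exposed somewhere in $W_v$. If $v\in U$ and $v\to v'$, that word lies above the entire cluster of $v'$. So the top word of the cluster of $v$ is above the top word of the cluster of $v'$. It follows that $U$ is acyclic.

Deleting the other clusters can only enlarge the exposed sets within a given cluster. Also, translation by $t_v$ multiplies $\mu$ by at most 3, since $1+(t-t_v)^2\le3(1+t^2)$. By Proposition 5(b), the cluster of $v$ scores at most $120\Lambda$ if $v\in U$, and at most $60\Lambda/\sigma$ otherwise. The total is at most $120\Lambda\alpha(F)+60\Lambda\le180\Lambda\alpha(F)$.

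Proposition 2(c) and $\Lambda\ge2$ complete the proof. □

**Proof of Theorem 1.** We use the following consequence of Arora et al. (1998) and Papadimitriou and Yannakakis (1991). There are constants $\Delta$ and $\gamma\in(0,1)$, and a polynomial-time map from 3SAT formulas to pairs $(G,b)$, such that $G=(V,E)$ has maximum degree at most $\Delta$ and:

- $\alpha(G)\ge b$ if the formula is satisfiable;
- $\alpha(G)\le(1-\gamma)b$ otherwise.

We may assume that $b\ge|V|/(\Delta+1)$, since otherwise $\alpha(G)>b$ and the answer is known.

Let $F$ be given by Proposition 3. Put $\beta=b+2|E|$, so that $\beta\le(\Delta+1)^2b$, and put $\lambda=1-\gamma/(\Delta+1)^2$. In the two cases we have $\alpha(F)\ge\beta$ and $\alpha(F)\le\lambda\beta$, respectively. By Propositions 4 and 6, the instance $S(F^k)$ then satisfies

$$\mathrm{OPT}\ge\tfrac12\Lambda\beta^k\qquad\text{or}\qquad\mathrm{OPT}\le181\Lambda\lambda^k\beta^k,$$

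respectively. It is constructed in time $|V|^{O(k)}$, and Proposition 2(a) gives the required geometric restrictions.

Suppose that an algorithm has approximation factor below $\lambda^{-k}/724$. In the satisfiable case, the visible length of its output exceeds twice the upper bound for the unsatisfiable case. A numerical evaluation of the output therefore decides the formula.

For (a), choose a constant $k$ with $\lambda^{-k}>724\kappa$. The reduction is then polynomial. The words have constant length and polynomially bounded coefficients, so Proposition 2(a) gives polynomially bounded integer data.

For (b), let the formula have $\nu$ variables and no repeated clauses, so that $|V|=\nu^{O(1)}$. Take $k=\lceil\sqrt\nu\,\rceil$. Then $n\le2^{O(\sqrt\nu\log\nu)}$, and so $\log n/\log\log n=O(\sqrt\nu)$. For a small enough constant $c$ and all large $\nu$, we obtain $n^{c/\log\log n}<\lambda^{-k}/724$. A polynomial-time algorithm with this factor would solve 3SAT in time $2^{O(\sqrt\nu\log\nu)}=2^{o(\nu)}$. □

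## A.3. Polyhedral Results

Until the proof of Theorem 3, all disks have radius 1. For a disk $i$ with center $c_i=(a_i,b_i)$, define

$$f_i(t)=b_i+\sqrt{1-(t-a_i)^2}\quad\text{if }|t-a_i|<1,$$

and $f_i(t)=-\infty$ otherwise. For an arc $r$, we abbreviate $f_{d_r},a_{d_r},c_{d_r}$ to $f_r,a_r,c_r$.

On each $r\in R^+$, choose a point $z_r=(t_r,f_r(t_r))$. Make the $t_r$ distinct from one another and from the abscissas of all points that lie on two borders. Say that $r$ is *under* $s$ if $f_s(t_r)>f_r(t_r)$. Clearly, $r\to s$ implies that $r$ is under $s$.

**Fact 1.** *Let $a_i<a_j$ and $t\le t'$. If $f_j(t)>f_i(t)$ and $f_i(t')$ is finite, then $f_j(t')>f_i(t')$. If $f_i(t')>f_j(t')$ and $f_j(t)$ is finite, then $f_i(t)>f_j(t)$.*

*Proof.* In either case, $[t,t']\subset(a_j-1,a_i+1)$. On this interval both functions are finite, and $f_j-f_i$ is increasing because the semicircle is concave. □

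**Fact 2.** *Two arcs of $R^+$ are adjacent in $G_R$ if and only if each is under the other.*

*Proof.* Only sufficiency needs proof. Suppose that $r$ is under $s$ but $z_r$ is not interior to $d_s$. Then $z_r$ is on or below the lower semicircle of $d_s$. So $c_s-z_r=e+(0,h)$, where $h\ge0$ and $e$ is a unit vector with positive ordinate. Therefore

$$z_s-c_r=(z_s-c_s)+e+(z_r-c_r)+(0,h).$$

The first three terms are unit vectors with positive ordinates. The middle one in angular order makes angles $\phi_1,\phi_2$ with the other two, where $\phi_1+\phi_2<\pi$. Its inner product with the sum of the three is $1+\cos\phi_1+\cos\phi_2>1$.

It follows that $z_s-c_r$ has positive ordinate and norm greater than 1. Thus $s$ is not under $r$. □

**Proof of Proposition 7.** If $a_r=a_s$, then $f_r$ and $f_s$ differ by a constant on a common domain, so $r$ and $s$ are not adjacent. Hence $\prec$ orients every edge of $G_R[R^+]$.

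If $r\prec s$, then $t_s<t_r$. Otherwise, Fact 1 would carry the inequality $f_s(t_r)>f_r(t_r)$ forward to $t_s$, where $f_r(t_s)>f_s(t_s)$.

Now let $r\prec s\prec q$, so that $t_q<t_s<t_r$. We have $f_q(t_s)>f_s(t_s)$, and $f_s(t_r)$ is finite. Fact 1 gives

$$f_q(t_r)>f_s(t_r)>f_r(t_r).$$

Likewise, $f_r(t_s)>f_s(t_s)$ and $f_s(t_q)$ is finite, so

$$f_r(t_q)>f_s(t_q)>f_q(t_q).$$

By Fact 2, $r$ and $q$ are adjacent. Since $a_r<a_q$, we have $r\prec q$. □

**Proof of Proposition 8.** Suppose that a stable set contains a directed cycle, and take a shortest one. Its arcs lie on distinct disks. Indeed, two arcs of one disk have the same in-neighbors, which would allow a shortcut.

Label the arcs of the cycle $1,\dots,k$ so that $t_1<\dots<t_k$. Let $\pi(i)$ be the label $j$ that maximizes $f_j(t_i)$. It is unique by the choice of the points $z_r$. Each arc is under its successor on the cycle, so $\pi(i)\ne i$.

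In particular, $\pi(1)>1$ and $\pi(k)<k$. Hence there is an $i$ for which $p=\pi(i)\ge i+1$ and $q=\pi(i+1)\le i$. Then

$$t_q\le t_i<t_{i+1}\le t_p,\qquad f_p(t_i)>f_q(t_i),\qquad f_q(t_{i+1})>f_p(t_{i+1}).$$

The last two inequalities rule out $a_p=a_q$. By Fact 1, they also rule out $a_q<a_p$. So $a_p<a_q$.

Fact 1 now carries the last inequality forward to $t_p$, and the preceding one back to $t_q$. Thus each of $p$ and $q$ is under the other. By Fact 2 they are adjacent, which contradicts stability. □

**Proof of Theorem 2.** The set (a) is contained in (b), because (4) is valid.

Let $x$ belong to (b). Define $u_r$ as the largest $x$-weight of a chain, possibly empty, all of whose elements precede $r$. Chains are cliques by Proposition 7, so (5) and (6) hold. Hence $x$ belongs to (c).

Finally, let $(x,u)$ satisfy (5)–(6). For $\theta\in[0,1)$, put

$$Z_\theta=\{r\in R^+: u_r\le\theta<u_r+x_r\}. \tag{8}$$

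By (6), $Z_\theta$ is an antichain. By Propositions 7, 8, and 1, its incidence vector belongs to (a). By (5), the average of these vectors over $\theta$ is $x$. So $x$ belongs to (a). □

**Proof of Theorem 3.** For $v\in\{0,1,2\}$, interpolate a polynomial $q_v(\tau)$ of degree at most 2 so that

$$q_v(v)=0,\qquad q_{v+1}(v)=2,\qquad q_{v+2}(v)=-2,$$

with subscripts modulo 3. The prescribed values are even, so the coefficients are integers. Give $q_v$ the mark $v$, and take $T=3$. As in the proof of Proposition 3, we obtain a marked family $F$ whose digraph is a directed triangle.

The family $F^k$ has $3^k$ words, no 2-cycle, and $\alpha(F^k)=2^k$. Thus $S(F^k)$ has $n=2^{\Theta(k)}$ disks and $\mathrm{OPT}\le181\Lambda2^k$.

Let $Z$ be the set of arcs through the points $z_g(t)$, where $g$ is in the cluster of some $v\in F^k$ and $t\in(t_v,t_v+X/B)\setminus Y$. Two arcs of $Z$ from the same cluster are nonadjacent in $G_R$, by Propositions 2(b) and 5(a). Two arcs from different clusters are nonadjacent because $F^k$ has no 2-cycle. So $Z$ is stable. Its total length is at least

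$$\tfrac12\big(3^k\Lambda-n\mu(Y)\big)\ge3^k\Lambda/4.$$

Set every $w_{ij}$ to $1/2$. Set $x_r=1/2$ for $r\in Z$, and $x_r=0$ otherwise. This point satisfies (1)–(4). Hence

$$\mathrm{LP}_{\rm cl}/\mathrm{OPT}\ge(3/2)^k/1448,$$

which is at least $n^c$ for a suitable $c>0$ and all large $k$. □

## A.4. Strengthening the ILP Formulation

**Proof of Theorem 4.** Scale the radii to 1. Write $l_r=l_r^++l_r^-$, where the two terms are the lengths of the parts of $r$ in the upper and lower semicircles of $d_r$.

(a) The first inequality holds because (4) is valid. The second holds because, by Theorem 2, every point of the clique relaxation extends to a point of the relaxation of $M_3$.

Now let $x$ come from a point of the latter relaxation. By Theorem 2, its restriction to $R^+$ is a convex combination of incidence vectors of sets that can be shown in a stacking drawing. Hence $\sum_rl_r^+x_r\le\mathrm{OPT}$. The same holds for $l^-$, and adding the two bounds gives $\mathrm{LP}_3\le2\,\mathrm{OPT}$.

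The point with all variables equal to $1/2$ satisfies (1)–(3), so $\mathrm{LP}_2\ge\pi n$. Nivasch et al. (2014, Theorem 5) prove that $\mathrm{OPT}=O(n^{2/3})$ for unit disks centered on a sufficiently fine $\sqrt n\times\sqrt n$ grid. These instances have the stated gap.

(b) Compute the arcs and the order $\prec$. Compute nonnegative rational approximations of the numbers $l_r^\pm$, with total error at most $1/2$. All of this takes polynomial time.

Maximize the approximate upper length over (5)–(6) by linear programming. The sets (8) take at most $2|R|+1$ different values, and the heaviest of them has weight at least the optimum of this program. Do the same for $R^-$. Keep the heavier of the two sets, and use Proposition 1 to stack the disks so that it is visible.

By Theorem 2, an optimal drawing gives a feasible solution to both linear programs. Their optima therefore sum to at least $\mathrm{OPT}-1/2$. So the chosen set, say the upper one, shows a length of at least $\mathrm{OPT}/2-1$ on upper semicircles. The lower semicircle of the top disk is also visible and contributes a further $\pi$. The total exceeds $\mathrm{OPT}/2$. □
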